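# Short proofs for security games on matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Matroid Base Game* a defender selects a basis of a matroid on a ground set $E$, while an attacker selects an element $e$ at a cost $c(e)$. If the basis contains $e$, the defender is detected with probability $p(e)>0$. Baïou and Barahona computed Nash-equilibrium strategies in $O(|E|^6 IO)$ time, where $IO$ is the cost of an independence test. We give a push-relabel algorithm that finds both strategies in $O(|E|^5 IO)$ time. Its analysis uses only elementary matroid properties and Gaussian elimination. For common bases of two matroids, they obtained a strongly polynomial algorithm from an $O(|E|^2\log|E|)$ bound on the number of iterations of Newton's method. We prove the bound $O(|E|\log|E|)$ with a telescoping sum and a counting argument. Using known cut and packing subroutines, we also recover their time bounds for spanning trees and rooted arborescences in simple graphs.

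## 1 Introduction

Let $M$ be a matroid on a set $E$ of $m$ elements, accessed through an independence oracle. In the *Matroid Base Game* a *defender* selects a basis $B$ and an *attacker* selects an element $e$, neither seeing the other's choice. The attacker pays $c(e)$, and if $e\in B$ it detects the defender with probability $p(e)>0$. The defender wants detection to be unlikely. The attacker wants the detection probability, less the expected cost, to be large.

Gueye, Walrand and Anantharam [13] studied this game for spanning trees. Szeszlér [23] solved it for all matroids in $O(m^{10}IO)$ time, where $IO$ is the cost of an oracle call. The main result of Baïou and Barahona [1] is the bound $O(m^6IO)$. Their proof combines Newton's method, a min-max theorem of Edmonds, the greedy algorithm, Narayanan's membership algorithm [17] and Orlin's submodular minimization algorithm [19]. Other approaches to such ratio problems [8,15,16] also rest on general submodular minimization.

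Here we obtain $O(m^5IO)$ without any of these tools. A single loop builds both strategies. The proof consists of two invariants and the observation that a round with no relabeling is the last one.

The labels, exchanges and invariants are adapted from Frank and Miklós's matroid version [9] of the push-relabel method [12], developed further by Quanrud [20]. Keeping the labels while a parameter moves is an idea of Gallo, Grigoriadis and Tarjan [11], carried over to submodular functions in [8,16]. Discarding bases by linear algebra goes back to Cunningham [3]. What we add is to update the attacker's strategy before every pass over the elements, so that one count of relabelings covers the whole computation.

The second main result of [1] is a strongly polynomial algorithm for common bases of two matroids. Its core is Theorem 8 of that report, an $O(m^2\log m)$ bound for Newton's method. The proof follows Wang, Yang and Zhang [26]. It imports three lemmas from [21], splits the iterations into two classes, and encodes products of weights in dimension $O(m^2)$. The simplest related analysis that we know is by Dadush, Koh, Natura and Végh [4]. They reach $O(m\log m)$ for linear ratios by adding a look-ahead step, showing that a Bregman divergence decreases geometrically, and applying a lemma of Goemans.

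We prove $O(m\log m)$ for the unmodified method, with no auxiliary lemma. A telescoping sum shows that the differences of consecutive Newton lines have distinct subset sums. We then count these sums, as in the classical argument of Erdős and Moser [7]. As in [1], the algorithms for common bases, spanning trees and arborescences call published subroutines for *fixed* capacities. We state these where they are used.

Section 2 contains an equilibrium test and Newton's method. Section 3 solves the Matroid Base Game, Section 4 covers spanning trees, and Section 5 covers common bases. The Appendix contains the iteration count for spanning trees and the case of arborescences.

## 2 Preliminaries

For $S\subseteq E$ we write $\bar S=E\setminus S$, and $w(S)=\sum_{e\in S}w(e)$ for any vector $w$. Arithmetic operations and comparisons have unit cost. Throughout, $p(e)>0$ and the costs $c(e)$ are arbitrary.

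### 2.1 An equilibrium test

Let $\mathscr B\ne\emptyset$ be the family of sets available to the defender. The attacker's cost does not depend on the defender's choice, so we may treat the game as zero-sum, with the attacker's payoff. A mixed strategy of the defender is a probability distribution $y$ on $\mathscr B$. Its *load* is the vector $z(e)=\sum\{y(B)\mid e\in B\}$. Put

$$p'(e)=1/p(e),\qquad q(e)=c(e)/p(e),\qquad u_\mu=\mu p'+q\quad(\mu\in\mathbb R).$$

For each game we fix a function $b:2^E\to\{0,\dots,m\}$ such that

$$|B\cap S|\ge b(S)\quad\text{for all } B\in\mathscr B,\ S\subseteq E. \tag{1}$$

For $S\neq\emptyset$, the unique $\mu$ with $u_\mu(S)=b(S)$ is

$$v(S)=\frac{b(S)-q(S)}{p'(S)}.$$

The next lemma is weak duality; compare [1,15,23].

**Lemma 1** *Let $\emptyset\ne T\subseteq E$, and let $y$ have load $z\le u_{v(T)}$. Put $x(e)=p'(e)/p'(T)$ for $e\in T$, and $x(e)=0$ elsewhere. Then $(x,y)$ is a Nash equilibrium with payoff $v(T)$.*

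*Proof.* Against any $B\in\mathscr B$, the strategy $x$ earns $(|B\cap T|-q(T))/p'(T)\ge v(T)$. Against $y$, any element $e$ earns $p(e)z(e)-c(e)\le v(T)$. □

### 2.2 Newton's method

This subsection is not needed for Section 3. To each $S\subseteq E$ associate the affine function $\ell_S(\mu)=b(S)-u_\mu(S)$. Then $\ell_\emptyset=0$, and for $S\ne\emptyset$ the function $\ell_S$ is strictly decreasing with root $v(S)$.

**Newton's method**

**Step 0.** Let $S_0=\{e\}$, where $e$ has minimum cost. Set $i=1$.

**Step 1.** Set $\mu_i=v(S_{i-1})$. Find a set $S_i$ that maximizes $\ell_S(\mu_i)$ over $S\subseteq E$.

**Step 2.** If the maximum is zero, return $T=S_{i-1}$. Otherwise increase $i$ by one and go to Step 1.

A positive maximum gives $S_i\ne\emptyset$ and $\mu_{i+1}>\mu_i$. There are finitely many sets, so the method stops, say in iteration $t+1$. The choice of $S_0$ gives $\mu_1\ge-\min_e c(e)$, and hence $u_{\mu_i}\ge0$ for all $i$. At the end, $u=u_{v(T)}$ satisfies

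$$u(S)\ge b(S)\quad\text{for all }S\subseteq E. \tag{2}$$

## 3 The Matroid Base Game

Let $\mathscr B$ consist of the bases of a matroid with rank function $r$. The function $b(S)=r(E)-r(\bar S)$ satisfies (1), and it can be evaluated with $O(m)$ oracle calls.

**Theorem 2** *The payoff of the Matroid Base Game, and Nash-equilibrium strategies for both players, can be computed with $O(m^5)$ independence tests and $O(m^5)$ other operations.*

### 3.1 Building both strategies

The algorithm keeps a set $T$ for the attacker, a distribution $y$ with load $z$ for the defender, and an integer *label* $d(e)\ge 0$ for each element. A basis $B$ is *active* if $y(B)>0$. One execution of Steps 1–3 is a *round*.

**Push-relabel algorithm**

**Step 0.** Let $y$ give weight 1 to an arbitrary basis. Set $d=0$ and $T=E$.

**Step 1.** Let $k$ be the smallest nonnegative integer that is not a label, and let $S=\{e\mid d(e)<k\}$. If $v(S)>v(T)$, set $T\leftarrow S$. Set $u=u_{v(T)}$.

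**Step 2.** Sort $S$ by nonincreasing label. In this order, give each $f\in S$ one turn, as follows.

- *Push.* While $z(f)<u(f)$, and some active basis $B\not\ni f$ has an element $e$ with $d(e)<d(f)$ such that $B-e+f$ is a basis, move weight $\min\{y(B),\,u(f)-z(f)\}$ from $B$ to $B-e+f$.
- *Relabel.* If $z(f)<u(f)$ still holds, increase $d(f)$ by one.

**Step 3.** Replace $y$ by a distribution with the same load that uses at most $m+1$ of the active bases. If $z\le u$, stop. Otherwise go to Step 1.

When the algorithm stops, Lemma 1 turns $T$ and $y$ into a Nash equilibrium.

### 3.2 Analysis of the algorithm

Write $E_j=\{e\mid d(e)\ge j\}$.

**Lemma 3** *The following hold throughout the algorithm.*

(a) *If $d(e)>0$, then $z(e)\le u(e)$.*

(b) *For every active basis $B$ and every $j\ge0$, the set $B\cap E_j$ spans $E_{j+1}$.*

*Proof.* Both statements are trivial when $d=0$, and Step 3 preserves them.

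For (a), note that $u$ never decreases, a push increases only $z(f)$ and not beyond $u(f)$, and $f$ is relabeled only when $z(f)<u(f)$.

For (b), consider first a push from $B$ to $B'=B-e+f$. If $j>d(e)$, then $B'\cap E_j\supseteq B\cap E_j$. If $j\le d(e)$, then $f\in E_{j+1}$, so $B'\cap E_j$ lies in the span of $B\cap E_j$. These two independent sets have the same size, so they have the same span.

Now suppose that $d(f)$ is about to rise from $j$ to $j+1$. The only effect is that $f$ joins $E_{j+1}$, so we must check that $B\cap E_j$ spans $f$ for each active $B$. This is clear if $f\in B$. Otherwise let $C$ be the unique circuit in $B+f$. For each $e\in C-f$ the set $B-e+f$ is a basis, and no push is available, so $d(e)\ge j$. Thus $C-f\subseteq B\cap E_j$, as required. □

A new round begins only if some element has $z(e)>u(e)$, and by (a) that element has label 0. Hence $1\le k\le m$ and $S\ne\emptyset$ in Step 1.

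**Lemma 4** *A round with no relabeling is the last round.*

*Proof.* In such a round each $f\in S$ ends its turn with $z(f)\ge u(f)$. Later pushes lower the load only on elements with label less than $d(f)$. So at the end of the round $z\ge u$ on $S$.

No element has label $k$, so $\bar S=E_k=E_{k+1}$. By (b), every active basis has $|B\cap\bar S|=r(\bar S)$, that is, $|B\cap S|=b(S)$. Since $v(S)\le v(T)$,

$$z(S)=b(S)=u_{v(S)}(S)\le u(S).$$

Therefore $z=u$ on $S$. Outside $S$ the labels are positive, and (a) gives $z\le u$. □

*Proof of Theorem 2.* Only labels smaller than $k\le m$ are increased, so there are at most $m^2$ relabelings. By Lemma 4 there are at most $m^2+1$ rounds. We show that a round needs $O(m^3)$ tests and operations.

In the turn of $f$ it suffices to examine each active basis once. Indeed, the labels are fixed during the pushes, the basis receiving weight contains $f$, and a push either makes $B$ inactive or ends the turn. For the same reason, a turn increases the number of active bases by at most one. That number is thus at most $2m+1$ at all times. Examining a basis takes $O(m)$ tests and operations, so Step 2 takes $O(m^3)$.

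Step 3 is the usual Carathéodory reduction. Let $\chi^B$ be the incidence vector of $B$. The system $\sum_B y(B)(\chi^B,1)=(z,1)$ has $m+1$ rows and at most $2m+1$ columns. Put it in tableau form by Gaussian elimination, in $O(m^3)$ operations. Decrease a nonbasic variable as far as $y\ge0$ allows, adjusting the basic variables. If a basic variable blocks the decrease, exchange the two by a pivot. Some nonbasic variable is now zero, and we delete its column. Each deletion costs $O(m^2)$, and after $O(m)$ deletions only basic columns remain. □

The algorithm is strongly polynomial on rational data. The vectors $u_{v(T)}$ have polynomial size, pushes only add and subtract, and the tableau entries are ratios of subdeterminants of a 0/1 matrix. So each round multiplies a common denominator of the weights by an integer whose length is polynomial in the input size.

## 4 The graphic case

Let $\mathscr B$ consist of the spanning trees of a connected simple graph $G=(V,E)$, with $n=|V|$. We keep the function $b$ of Section 3, so $b(S)+1$ is the number of components of $G-S$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different parts. A *packing* under capacities $u$ is a nonnegative weighting of $\mathscr B$ with load at most $u$. We use two known results, valid for $u\ge0$.

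- **(G1)** A partition maximizing $|\mathcal P|-1-u(\delta(\mathcal P))$ can be found with $n$ minimum cut computations, in $O(n^4)$ total time [2].
- **(G2)** If that maximum is zero, there is a packing of total weight at least 1 [18,25]. A packing of maximum weight can be found in $O(n^3m\log(n^2/m))$ time [10].

**Theorem 5** *For spanning trees of a connected simple graph, a Nash equilibrium can be computed in $O(n^5)$ time.*

*Proof.* Every partition has $b(\delta(\mathcal P))\ge|\mathcal P|-1$. Conversely, the components of $G-S$ form a partition with $\delta(\mathcal P)\subseteq S$ and $|\mathcal P|-1=b(S)$. Hence Step 1 of Newton's method is solved by $\delta(\mathcal P)$, with $\mathcal P$ given by (G1). Lemma 8 in the Appendix bounds the number of iterations by $n+1$.

At the end, (2) and (G2) give a packing of weight at least 1 under $u_{v(T)}$, in $O(n^5)$ time. Scale it to weight 1 and apply Lemma 1. □

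## 5 Matroid Intersection

Consider two matroids on $E$, given by independence oracles, and let $\mathscr B\ne\emptyset$ be the family of their common bases. Let $r(S)$ now denote the largest size of a common independent subset of $S$, which the matroid intersection algorithm computes. Again $b(S)=r(E)-r(\bar S)$ satisfies (1). Let $P$ be the convex hull of the incidence vectors of the common independent sets. We use two known results.

- **(I1)** For $u\ge0$, Edmonds [5] proved that
$$\max\{z(E)\mid z\in P,\ z\le u\}=\min\{r(\bar S)+u(S)\mid S\subseteq E\}.$$
An optimal $z$ and an optimal $S$ can be found in strongly polynomial time [3].
- **(I2)** A point of $P$ can be written as a convex combination of incidence vectors of common independent sets in strongly polynomial time [22, Theorem 41.13].

The remaining difficulty is to bound the number of iterations.

**Theorem 6** *For every function $b:2^E\to\{0,\dots,m\}$ with $b(\emptyset)=0$, Newton's method stops after $O(m\log m)$ iterations. This holds for any nonempty starting set and any choice of maximizers.*

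We prove this in Section 5.1, after deriving its consequence for the game.

**Theorem 7** *For common bases of two matroids, a Nash equilibrium can be computed in strongly polynomial time, with $O(m\log m)$ calls to* (I1) *and one call to* (I2).

*Proof.* A minimizer in (I1) solves Step 1 of Newton's method, and each $\mu_i=v(S_{i-1})$ has polynomial size. By (2), the last call gives $z\in P$ with $z\le u_{v(T)}$ and $z(E)=r(E)$. Decompose $z$ with (I2). Each set with a positive coefficient must have size $r(E)$, so it is a common basis. Now apply Lemma 1. □

### 5.1 Proof of Theorem 6

Suppose that the method stops in iteration $t+1$, with $t\ge2$. Write $\ell_i=\ell_{S_i}$. For $1\le i\le t$,

$$\ell_i(\mu_i)=\max_S\ell_S(\mu_i)>0,\qquad \ell_i(\mu_{i+1})=0,\qquad \mu_i<\mu_{i+1}.$$

Put $\Delta_i=\ell_i-\ell_{i+1}$ for $1\le i<t$. Then $\Delta_i(\mu_i)\ge0$ and $\Delta_i(\mu_{i+1})=-\ell_{i+1}(\mu_{i+1})<0$. Being affine, $\Delta_i$ is therefore nonnegative for $\mu\le\mu_i$.

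Fix $i<t$ and take $\mu=\mu_{i+1}$. All the values $\Delta_j(\mu)$ with $j>i$ are nonnegative, and $\ell_t(\mu)\ge\ell_t(\mu_t)>0$. Telescoping gives

$$\sum_{j=i+1}^{t-1}|\Delta_j(\mu)|=\ell_{i+1}(\mu)-\ell_t(\mu)<\ell_{i+1}(\mu)=|\Delta_i(\mu)|. \tag{3}$$

It follows that the $2^{t-1}$ functions $\sum_{j\in J}\Delta_j$, for $J\subseteq\{1,\dots,t-1\}$, are distinct. Indeed, if $i$ is the first index on which two subsets differ, then by (3) their sums differ at $\mu_{i+1}$.

On the other hand, each of these functions has the form

$$\mu\mapsto a_0+\sum_{e\in E}a_e\,u_\mu(e),$$

with integers $|a_0|<mt$ and $|a_e|<t$. Hence $2^{t-1}\le 2mt\,(2t)^m$. Taking logarithms gives $t/\log t=O(m)$, and so $t=O(m\log m)$. □

The same proof applies to maximizing a ratio $f(S)/g(S)$ of two linear functions over any family of subsets on which $g$ is positive. There $\ell_S(\mu)=\sum_{e\in S}(f(e)-\mu g(e))$, and the count reads $2^{t-1}\le(2t)^m$. So the $O(m\log m)$ bound of [4] holds without look-ahead.

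## 6 Appendix

### 6.1 The number of iterations for spanning trees

We use the standard monotonicity argument of Topkis [24].

**Lemma 8** *In the setting of Section 4, Newton's method stops within $n+1$ iterations.*

*Proof.* For $1\le i<t$, write $S=S_i$, $S'=S_{i+1}$, $u=u_{\mu_i}$ and $u'=u_{\mu_{i+1}}$. The optimality of $S'$, the submodularity of the rank function, and the optimality of $S$ give in turn

$$u'(S'\setminus S)\le b(S')-b(S\cap S')\le b(S\cup S')-b(S)\le u(S'\setminus S).$$

Since $u'>u$ in every coordinate, $S'\subseteq S$. The inclusion is strict because $v(S')>v(S)$.

For $i\ge2$ we have $u>0$, so the optimality of $S$ gives $b(S)-b(S')\ge u(S\setminus S')>0$. Thus $n-1\ge b(S_2)>\dots>b(S_t)>0$, and $t\le n$. □

### 6.2 Rooted Arborescences

Let $D=(V,E)$ be a simple digraph with $n$ vertices, all reachable from a root $s$. Let $\mathscr B$ consist of its spanning arborescences rooted at $s$. A *cut* is the set of arcs leaving some $U$ with $s\in U\subsetneq V$. We use two known results, valid for $u\ge0$.

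- **(A1)** A cut of minimum capacity can be found in $O(nm\log(n^2/m))$ time [14].
- **(A2)** The maximum weight of a packing of arborescences equals the minimum capacity of a cut [6]. Such a packing can be found in $O(n^3m\log(n^2/m))$ time [10].

**Theorem 9** *For the rooted arborescences of $D$, a Nash equilibrium can be computed in $O\big((m\log m+n^2)\,nm\log(n^2/m)\big)$ time.*

*Proof.* Let $b(S)=1$ if $S$ contains a cut, and $b(S)=0$ otherwise. Then (1) holds. In Step 1 of Newton's method the maximum is attained by the empty set or by a minimum cut. By Theorem 6, the method therefore needs $O(m\log m)$ calls to (A1).

At the end, (2) says that every cut has capacity at least 1 under $u_{v(T)}$. Scale the packing given by (A2) to weight 1 and apply Lemma 1. □

Since $m\ge n-1$, this implies the bound $O(nm^3\log(n^2/m)\log m)$ of [1].
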